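# The Approximation Threshold for Minimal Multiscale Autoregressive Realization on a Given Tree

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how well the state dimensions of a multiscale autoregressive (MAR) process can be minimized in polynomial time when the index tree is given. If every vertex has at most $q$ children, the classical construction by canonical correlations realizes a given leaf covariance with each state at most $q$ times as large as necessary. We prove that, for every fixed $q\ge2$, no smaller constant factor can be guaranteed unless P = NP. The result holds for both the largest and the total state dimension, on complete $q$-ary trees with $n$ scalar leaves, and for covariance matrices of condition number at most five. It persists if the model may miss the covariance by $n^{1-\gamma}$ in squared Frobenius norm, for any fixed $\gamma>0$. Unless NP = RP, the same threshold governs learning from i.i.d. samples. These are worst-case results, and some states in the hard instances have dimension growing as a small power of $n$.**

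## I. Introduction

Gaussian processes indexed by trees can describe long-range dependence while permitting fast inference [18]. In a multiscale autoregressive (MAR) process, each vertex carries a state that is a linear function of its parent's state plus independent noise. The signal of interest sits at the leaves, and the other states are *latent*. The work done at a vertex by the standard estimation algorithm is cubic in the state dimension [4], so the usefulness of a model depends on keeping these dimensions small.

Saunderson, Chandrasekaran, Parrilo and Willsky [15] proposed a semidefinite program for this task. Given a tree and a leaf covariance, it seeks an MAR process with small states, without fixing their dimensions beforehand. They showed that it recovers processes with scalar states that satisfy a balance condition. This leaves open what their program, or any efficient procedure, can guarantee in general.

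To state the question, write $n_v$ for the state dimension at $v$ and set
$$\operatorname{cost}_p=\Big(\sum_{v\text{ latent}}n_v^p\Big)^{1/p},\qquad \operatorname{cost}_\infty=\max_{v\text{ latent}}n_v .$$
The case $p=1$ is the total state dimension, and $p=3$ measures the work of estimation. A *realization* of $\Sigma$ is an MAR process on the given tree with leaf covariance $\Sigma$.

**Definition 1:** A modeling procedure has *factor* $\kappa$ if, given a tree and $\Sigma\succ0$, it returns a realization of $\Sigma$ whose cost is at most $\kappa$ times the least cost of any realization.

On trees with at most $q$ children per vertex, factor $q$ is achieved by an *internal* realization, one whose states are linear functions of the leaves below them. Our main result, Thm. 2, shows that achieving any constant factor $\kappa<q$ is NP-hard, for every fixed $q\ge2$ and $p\in\{1,2,\dots,\infty\}$. Thus the threshold is exactly 2 on dyadic trees and exactly 4 on quadtrees. Unless P = NP, no convex relaxation that can be solved and rounded in polynomial time has a better constant guarantee than the classical construction.

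The hardness does not come from ill-conditioning or from insisting on an exact fit. Our instances satisfy $\frac12I\preceq\Sigma\preceq\frac52I$, and they remain hard when a squared Frobenius error of $n^{1-\gamma}$ is allowed. For comparison, a model with no latent variables achieves error $9n/4$.

The proof consists of

1) encoding a hypergraph covering problem in a multiscale covariance decomposition whose "noise covariances" are indefinite, and
2) showing that every genuine realization must compensate for these terms in a number of directions that accumulates from scale to scale, and that each such direction costs $q$ state dimensions.

For time series, canonical correlations give minimal realizations [1], [10]. Irving and Willsky [9] carried this method over to trees, and Frakt and Willsky [7] developed efficient algorithms for internal models. Our Prop. 1 is a version of their constructions, and we claim no novelty for it. Internal realizations on trees need not be minimal (see [18]), which is one reason to look for other methods.

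When the tree is a star, the realization problem is factor analysis, or the Frisch scheme [13]. There, the threshold for recovery of random instances by trace minimization is known (see [12]). Tunçel, Vavasis and Xu [16] proved that exact rank minimization on a star is NP-hard, even with some error in the data. Their stars have unbounded degree. We know of no published inapproximability result for MAR realization on trees of bounded degree.

Sec. II fixes notation, and Sec. III gives the factor $q$ construction. Sec. IV builds the hard covariance matrices. Sec. V analyzes them and treats learning from samples.

## II. Preliminaries

We write $J$ for an all-ones square matrix and $\|\cdot\|$ for the spectral or Euclidean norm. The number of negative eigenvalues of a symmetric matrix $X$ is $n_-(X)$.

### A. Trees

A rooted tree has vertex set $\mathcal V$ and root $r$. The parent of $v$ is $\mathcal Pv$, and the lowest common ancestor of $u$ and $v$ is $u\wedge v$. The *scale* of a vertex is its distance from the root.

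We identify the vertices of the complete $q$-ary tree of depth $H$ with the words of length at most $H$ over an alphabet of size $q$. The ancestors of a word are its prefixes. A set $U$ of vertices *separates* two other sets if every path between them meets $U$, possibly at an endpoint.

### B. Multiscale Autoregressive Models

*1) Definition:* An MAR process satisfies
$$x_r\sim\mathcal N(0,R),\qquad x_v=A_vx_{\mathcal Pv}+w_v,\quad w_v\sim\mathcal N(0,Q_v),$$
where $x_v\in\mathbb R^{n_v}$, and $x_r$ and all the $w_v$ are independent. The leaf states are scalars and together form the vector $y$. We allow $n_v=0$ and singular parameters. Cor. 1 also covers the full-rank convention of [15].

The restriction of an MAR process to the subtree below a vertex is again an MAR process. A latent state whose covariance has rank $d$ can be replaced by a state of dimension $d$.

*2) The Markov property:* Let $\mathcal X_U$ be the linear span of the entries of the states $x_u$, $u\in U$. Let $f^U$ be the orthogonal projection of a random variable $f$ onto $\mathcal X_U$. Projections of vectors are taken entrywise. If $U$ separates $A$ from $A'$, then
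$$\mathbb E[fg]=\mathbb E[f^Ug]=\mathbb E[f^Ug^U]\qquad(f\in\mathcal X_A,\ g\in\mathcal X_{A'}).\tag{1}$$
In particular, the cross-covariance between the leaves below $c$ and the remaining leaves has rank at most $n_{\mathcal Pc}$.

## III. Realization within a Factor of $q$

We state the classical construction in a form that also applies to an estimated covariance.

**Proposition 1:** Suppose each vertex has at most $q$ children. Let $\Sigma\succ0$, $0\le\tau<1$, and $(1-\tau)\Sigma\preceq\hat\Sigma\preceq(1+\tau)\Sigma$. From $\hat\Sigma$ and $\tau$, using one canonical correlation analysis per vertex, one can construct an MAR process whose leaf covariance $\Sigma'$ satisfies
$$(1-\tau)^{|\mathcal V|}\Sigma'\preceq\hat\Sigma\preceq(1+\tau)^{|\mathcal V|}\Sigma'.\tag{2}$$
If $(n_v^\star)$ are the dimensions of any realization of $\Sigma$, then $n_v\le qn_v^\star$ for all $v$. For $\tau=0$ and rational $\Sigma$, the construction takes polynomial time.

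*Proof:* Let $y\sim\mathcal N(0,\hat\Sigma)$. Maintain a list of variables, initially the leaves, and visit the non-root vertices, children before parents. At vertex $c$, let $x_c$ be the leaf variable if $c$ is a leaf, and otherwise the stack of the vectors retained at its children.

Put $x_c$ and the rest of the list in canonical coordinates. This writes $x_c$ invertibly as $(z_c,d_c)$, where $z_c$ contains the components with canonical correlation greater than $\tau$. Retain $z_c$ and remove $d_c$ from the list. The final list is $x_r$.

In canonical coordinates, the covariance of the list splits into blocks of size at most two. Just before $d_c$ is removed, it therefore lies between $1-\tau$ and $1+\tau$ times the covariance obtained by making $d_c$ independent of the rest. Now make $x_r$ and all the $d_c$ independent. Since $z_c$ is part of $x_{\mathcal Pc}$, this defines an MAR process, and induction gives (2).

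Suppose $\dim z_c>n^\star_{\mathcal Pc}$. By (1), some nonzero combination $f^Ty$ of the entries of $z_c$ has $f^T\Sigma g=0$ for all $g$ supported on leaves not below $c$. By the choice of $z_c$, some such $g^Ty$ has correlation $\varrho>\tau$ with $f^Ty$ under $\hat\Sigma$. Normalize both to have unit variance. The vectors $f+g$ and $f-g$ have equal $\Sigma$-norms, so
$$\frac{1+\varrho}{1-\varrho}=\frac{(f+g)^T\hat\Sigma(f+g)}{(f-g)^T\hat\Sigma(f-g)}\le\frac{1+\tau}{1-\tau},$$
a contradiction. Summing over the children of $v$ gives $n_v\le qn_v^\star$.

When $\tau=0$, each $d_c$ is independent of the remaining list. Hence $z_c$ spans the conditional expectations of the outside leaves given the leaves below $c$. Rational bases for these spaces, and the regressions giving $A_c$ and $Q_c$, can be computed directly from $\Sigma$ by Gaussian elimination. ∎

## IV. Covariance Decompositions with Indefinite Terms

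From now on $q\ge2$ is fixed. We start from the hardness of label cover. An instance consists of variables taking labels in $\{1,\dots,\Lambda\}$, together with constraints. Each constraint specifies a nonempty set of allowed label pairs for two distinct variables.

**Theorem 1 (Arora et al. [2], Raz [14]; see Feige [6] for bounded degree):** For every $\sigma>0$ there are constants $\Lambda,\Delta$ with the following property. Among instances in which each variable occurs in at most $\Delta$ constraints, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\sigma$ of the constraints.

### A. A Hypergraph Problem

The gap in the next lemma is due to Dinur, Guruswami, Khot and Regev [5]. We give a short proof because we need bounded degrees. A *cover* is a vertex set that meets every edge. An *independent set* is a vertex set that contains no edge.

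**Lemma 1:** For every $\alpha\in(0,1)$ there is a constant $D$ with the following property. Consider hypergraphs on $K\ge q$ vertices, with $K$ a power of $q$, nonempty edges of size at most $D$, and degrees at most $D$. It is NP-hard to distinguish those having a cover of size at most $\alpha K$ from those whose independent sets all have size at most $\alpha K$.

*Proof:* Put $\mu=\alpha/3$ and $b=\lceil(4/\mu)\ln(1/\mu)\rceil$, and apply Thm. 1 with $\sigma=\mu/b^2$. By adding unused labels, assume $\Lambda\ge2/\mu$. Let $t=\lfloor\mu\Lambda\rfloor\ge\mu\Lambda/2$.

An *atom* is a pair consisting of a variable and a label, so each constraint involves $2\Lambda$ atoms. Create a vertex for each constraint and each $t$-tuple of its atoms. Let $K_0$ be the number of vertices.

A vertex set *blocks* a constraint if its tuples together contain at least one atom from every allowed pair of that constraint. For each constraint, make every minimal blocking set an edge. Each vertex of such an edge contains an atom of that constraint. Edge sizes and degrees are therefore bounded in terms of $\Lambda,\Delta,t$.

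Suppose a labeling satisfies all constraints. The vertices whose tuples contain an atom of this labeling form a cover. They make up at most a fraction $t/\Lambda\le\mu$ of all vertices.

Suppose instead that no labeling satisfies more than a fraction $\sigma$, and take an independent set. Call an atom *free* if it occurs in none of the tuples of this set. No constraint is blocked, so each has an allowed pair of free atoms. Give the variables independent, uniformly random free labels. A constraint with at most $b$ free atoms is satisfied with probability at least $b^{-2}$, so such constraints make up at most a fraction $\sigma b^2=\mu$. For any other constraint, the fraction of tuples containing no free atom is at most
$$(1-b/2\Lambda)^t\le e^{-b\mu/4}\le\mu .$$
The independent set therefore has at most $2\mu K_0$ vertices.

Finally, let $K$ be the least power of $q$ with $K\ge K_0/\mu$. Take $\lfloor K/K_0\rfloor$ disjoint copies of the hypergraph, and add fewer than $\mu K$ isolated vertices to reach $K$. ∎

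### B. A Matrix Problem

We next replace vertex sets by subspaces. Correspondences between independent sets and subspaces on which given forms vanish are known [3]. We need a one-sided, quantitative version, in which a typical form is negative in a constant fraction of all directions.

**Lemma 2:** For every rational $\epsilon\in(0,1)$ there is a rational $\delta\in(0,1)$ for which the following problem is NP-hard. The input is a list of rational symmetric $K\times K$ matrices $G_1,\dots,G_m$ with $\|G_j\|\le1$, where $K,m\ge q$ are powers of $q$. The task is to distinguish two cases.

- **(Y)** There is a diagonal $0/1$ matrix $\Pi$ with $\operatorname{tr}\Pi\le\epsilon K$ and $G_j+\Pi\succeq0$ for all $j$.
- **(N)** Every subspace $V$ with $\dim V\ge\epsilon K$ satisfies $\frac1m\sum_jf_j(V)\ge\delta K$.

Here $f_j(V)$ is the largest dimension of a subspace of $V$ on which $z^TG_jz\le-\delta\|z\|^2$.

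*Proof:* Apply Lem. 1 with $\alpha=\epsilon/2$. For an edge $e$, let $I_e$ be the projection onto its coordinates and $\mathbf 1_e$ its indicator vector. For a set $F$ of edges, define
$$C_e=(2|e|-1)I_e-2\,\mathbf 1_e\mathbf 1_e^T,\qquad G_F=\frac1{2D^2}\sum_{e\in F}C_e .$$
We have $C_e\mathbf 1_e=-\mathbf 1_e$ and $-I_e\preceq C_e\preceq2DI_e$. Since $\sum_eI_e\preceq DI$, it follows that $\|G_F\|\le1$.

Put $\lambda=\alpha/(2D)$, and fix a power $\rho$ of $1/2$ with $\rho\le\lambda/(4D^2)$. Identify the edges with distinct elements of a field of characteristic two, whose size is $O(K)$ and at least $1/\rho$. Fix a subset $A$ of the field of density $\rho$. For uniformly random field elements $s,t$, the set $F=\{e:se+t\in A\}$ contains each edge with probability $\rho$, and each pair of distinct edges with probability $\rho^2$.

List $G_F$ for all pairs $(s,t)$, and repeat the list cyclically until its length $m$ is a power of $q$. The repetition reduces the average of a nonnegative quantity by at most a factor of two.

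*A small cover gives (Y).* Let $i\in e$. The principal submatrix of $C_e$ on $e\setminus\{i\}$ is positive definite and maps the all-ones vector to itself. Its Schur complement is
$$(2|e|-3)-4(|e|-1)=1-2|e|.$$
Adding $2D$ to the $i$th diagonal entry therefore makes $C_e$ positive semidefinite. Do this for each $e\in F$, with $i$ in the cover. Each vertex is used at most $D$ times, so $G_F+\Pi\succeq0$, where $\Pi$ is the projection onto the cover.

*Small independent sets give (N).* Let $d=\dim V\ge2\alpha K$. Let $\Gamma$ be the orthogonal projection onto $V$, and $\Gamma_e$ its principal submatrix on $e$. The $d\times d$ principal minors of $\Gamma$ form a probability distribution on $d$-element vertex sets, and the random set contains $e$ with probability $\det\Gamma_e$ [11].

Every $d$-element set contains at least $d-\alpha K$ edges, since deleting one vertex from each of them leaves an independent set. Hence
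$$\sum_e\det\Gamma_e\ge\alpha K .$$
Call $e$ *good* if $\det\Gamma_e\ge\lambda$. There are at most $DK$ edges and $0\preceq\Gamma_e\preceq I$. So at least $\alpha K/2$ edges are good, and each good edge has $\Gamma_e\succeq\lambda I$.

For good $e$, let $h_e=\Gamma_e^{-1}\mathbf 1/\sqrt{|e|}$, extended by zeros outside $e$, and let $z_e=\Gamma h_e\in V$. On $e$, the vector $z_e$ equals $\mathbf 1/\sqrt{|e|}$. Consequently
$$z_e^TC_ez_e=-1,\qquad\|z_e\|^2\le\lambda^{-1},\qquad h_eh_e^T\preceq\lambda^{-2}I_e .$$
Let $Z_F$ be the sum of $z_ez_e^T$ over the good edges in $F$. Then $0\preceq Z_F\preceq D\lambda^{-2}\Gamma$. By pairwise independence,
$$2D^2\,\mathbb E\operatorname{tr}(Z_FG_F)\le\sum_{e\text{ good}}\Big(-\rho+\rho^2\frac{2D^2}{\lambda}\Big)\le-\frac{\rho\alpha K}4 .$$

Let $\nu_F$ be the sum of the absolute values of the negative eigenvalues of $\Gamma G_F\Gamma$. Since $\operatorname{tr}(Z_FG_F)\ge-D\lambda^{-2}\nu_F$, we obtain
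$$\mathbb E\,\nu_F\ge3\delta K,\qquad\text{where }\delta=\frac{\rho\alpha\lambda^2}{24D^3}.$$
All eigenvalues of $\Gamma G_F\Gamma$ lie in $[-1,1]$, so at least $\nu_F-\delta K$ of them are at most $-\delta$. Their eigenvectors lie in $V$. The average of $f_j(V)$ is thus at least $2\delta K$ before the list is repeated, and at least $\delta K$ afterwards. ∎

### C. The Covariance Matrix

Fix $p\in\{1,2,\dots,\infty\}$ and a rational $\epsilon\in(0,1/4)$. Take an instance of Lem. 2, with $m=q^\ell$. Choose positive integer constants $\ell_0$ and $S$ such that
$$q^{-\ell_0}\le\delta\epsilon,\qquad(1-\delta)^S\le\epsilon .$$
Let $h=1$ if $p=\infty$. Otherwise let $h$ be the least integer with $q^{h-1}\ge(qK)^p/\epsilon$. Set
$$L=\ell_0+\ell,\qquad H=SL+1+h,\qquad\theta_s=(\delta^2/8)^s(2q)^{-H},\qquad\eta_s=\delta\theta_{s-1}/4 .$$
Then $\theta_s=\delta\eta_s/2$ and $\sum_{s\ge1}\eta_s\le\theta_0/2$.

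We first work on an auxiliary complete $q$-ary tree $\mathcal A$ of depth $H$. For a vertex $v$ at scale $sL$, with $1\le s\le S$, the last $\ell$ letters of $v$ specify an index $j(v)\in\{1,\dots,m\}$. Define $K\times K$ matrices by $M_r=q^{-H}I$ and
$$M_v=\begin{cases}M_{\mathcal Pv}+\eta_sG_{j(v)}&\text{if $v$ has scale $sL$, }1\le s\le S,\\ M_{\mathcal Pv}&\text{otherwise.}\end{cases}$$
Attach a vector $y_a\in\mathbb R^K$ to each leaf $a$ of $\mathcal A$, and prescribe the covariance blocks
$$\Sigma_{aa'}=M_{a\wedge a'}\quad(a\ne a'),\qquad\Sigma_{aa}=M_a+I .\tag{3}$$
Equivalently,
$$\Sigma=q^{-H}J\otimes I+\sum_{s=1}^S\eta_s\bigoplus_{v\text{ at scale }sL}\big(J\otimes G_{j(v)}\big)+I .\tag{4}$$
This has the block structure of the covariance decomposition in [15], with identity dynamics, but its middle terms need not be positive semidefinite. They are matrix analogues of the negative variances known in factor analysis as Heywood cases [8].

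We now pass to scalar leaves. Write a leaf of $\mathcal A$ as $a=(c,w)$, where the word $c$ has length $SL+1$ and $w$ has length $h$. Identify each coordinate $i\in\{1,\dots,K\}$ with a word of length $\log_qK$. Let $\mathcal T$ be the complete $q$-ary tree of depth $H+\log_qK$, and place the $i$th entry of $y_a$ at its leaf $(c,i,w)$. The two trees agree down to scale $SL+1$.

Call the latent vertices $(c,i,w)$ of $\mathcal T$, with $0\le|w|<h$, *fine*. Call the other latent vertices *coarse*. The construction has three properties.

**P1** *Conditioning:* Since $\sum_s\eta_s\le q^{-H}/2$, every $M_v$ is positive semidefinite. The middle sum in (4) has norm at most $1/2$, so $\frac12I\preceq\Sigma\preceq\frac52I$.

**P2** *Size:* We have $q^H=(q^{\ell_0}m)^Sq^{h+1}$ with $S$ constant. The number of leaves $n_0=Kq^H$ and the quantity $1/\theta_S$ are therefore polynomial in $K$ and $m$. The matrix $\Sigma$ can be computed in polynomial time.

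**P3** *Few coarse vertices:* If there are $\Phi$ fine vertices, then the number of coarse vertices is less than $q^{SL+1}K\le q^{1-h}\Phi$.

## V. Analysis and Discussion of the Construction

### A. A Small Realization in Case (Y)

**Lemma 3:** In case (Y), $\Sigma$ has a realization on $\mathcal T$ in which every coarse state has dimension at most $K+(q-1)\epsilon K$. Every fine state has dimension at most $q$, and at most a fraction $\epsilon$ of the fine states have dimension greater than one.

*Proof:* Put $\beta_t=(2q)^{t-H}$. We define vectors $\zeta_v\in\mathbb R^K$ on $\mathcal A$, starting with $\zeta_r=0$. For $v$ at scale $t<H$, let $x_v$ be the stack of the $q$ vectors $\zeta$ at the children of $v$. Generate it by $x_v=\mathbf 1\otimes\zeta_v+w_v$, with independent noise of covariance
$$Q_v=J\otimes(M_v-\operatorname{Cov}\zeta_v)+I\otimes\beta_t\Pi .$$
Then
$$\operatorname{Cov}x_v=J\otimes M_v+I\otimes\beta_t\Pi .\tag{5}$$

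We must check that $Q_v\succeq0$. This is clear at the root. At any other vertex, (5) at the parent gives $\operatorname{Cov}\zeta_v=M_{\mathcal Pv}+\beta_{t-1}\Pi$. Diagonalizing $J$ splits $Q_v$ into $q-1$ copies of $\beta_t\Pi$ and one copy of
$$q\,(M_v-M_{\mathcal Pv}+\beta_{t-1}\Pi).$$
The last matrix is positive semidefinite by (Y), because $\eta_s\le\beta_0$ for every $s$.

At a leaf $a$, obtain $y_a$ by adding to $\zeta_a$ independent noise of covariance $I-\beta_{H-1}\Pi$. By (5), the vectors $y_a$ have covariance (3). Diagonalizing $J$ in (5) also shows that $\operatorname{Cov}x_v$ has rank at most $K+(q-1)\operatorname{tr}\Pi$.

It remains to move to $\mathcal T$. At scales $t>SL$ we have $Q_v=(\beta_tI-\beta_{t-1}J)\otimes\Pi$, and the leaf noise is diagonal. So at these scales the $K$ coordinates are driven by independent noises. Assign states as follows.

- At scales up to $SL$, keep $x_v$.
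- At each vertex $c$ of scale $SL+1$, and at its coarse descendants, use $\zeta_c$.
- At the fine vertex $(c,i,w)$, use the $i$th entries of the $q$ vectors in $x_{(c,w)}$.

This is an MAR process on $\mathcal T$ with leaf covariance $\Sigma$. If $\Pi_{ii}=0$, the $q$ entries of the state at $(c,i,w)$ are equal, so one dimension suffices. ∎

### B. Lower Bounds in Case (N)

We first consider an exact realization of $\Sigma$ on $\mathcal T$, with no restriction on its dimensions. Throughout, $a$ denotes a leaf of $\mathcal A$. For $v$ at scale at most $SL$, define
$$\mathcal S_v=\{g\in\mathcal X_{\{v\}}:\ \mathbb E[y_ag]\text{ is the same for all }a\text{ below }v\}.$$
The projection of $y_a$ onto $\mathcal S_v$ is the same for all $a$ below $v$. Call it $z_v$, and put
$$P_v=\operatorname{Cov}z_v,\qquad X_v=P_v-M_v .$$
The vector $z_v$ plays the role of a splitting variable in stochastic realization theory [10]. The matrix $X_v$ is its excess variance over the value suggested by (4).

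**Lemma 4:** Let $u,v$ have scale at most $SL$. If $u$ is an ancestor of $v$, then $P_v\succeq P_u$. If neither is an ancestor of the other, then $\mathbb E[z_uz_v^T]=M_{u\wedge v}$.

*Proof:* Let $g$ be a linear function of states at vertices not strictly below $v$. Suppose $\mathbb E[y_ag]$ is the same for all $a$ below $v$. By (1), $g'=g^{\{v\}}$ has the same covariances with these $y_a$, so $g'\in\mathcal S_v$. Hence
$$\mathbb E[z_vg]=\mathbb E[z_vg']=\mathbb E[y_ag']=\mathbb E[y_ag].\tag{6}$$

If $u$ is an ancestor of $v$, apply (6) to the entries of $z_u$. This gives $\mathbb E[z_vz_u^T]=P_u$, so $P_v-P_u=\operatorname{Cov}(z_v-z_u)\succeq0$.

In the second case, apply (6) to the entries of $y_{a'}$ for $a'$ below $u$. By (3), $\mathbb E[z_vy_{a'}^T]=M_{u\wedge v}$ for all such $a'$. We may therefore apply (6) at $u$ to the entries of $z_v$, which gives the claim. ∎

The next lemma is the main step. It shows that the excess variance becomes positive in almost every direction.

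**Lemma 5:** For $v$ at scale $sL$, let $d(v)$ be the number of eigenvalues of $X_v$ that are at least $\theta_s$. In case (N), the average of $d(v)$ over scale $SL$ is at least $(1-3\epsilon)K$.

*Proof:* Fix $v$ at scale $sL$, with $0\le s<S$, and write $\theta=\theta_s$ and $\eta=\eta_{s+1}$.

*The first $\ell_0$ scales remove most negative eigenvalues.* Let $u$ range over the $q^{\ell_0}$ descendants of $v$ at scale $sL+\ell_0$. The matrix $M$ equals $M_v$ at every vertex from $v$ down to this scale. By Lem. 4, the joint covariance of the $z_u$ is
$$J\otimes M_v+\bigoplus_uX_u\succeq0 .$$
The first term has rank at most $K$, so
$$\sum_un_-(X_u)\le K .\tag{7}$$

*The next $\ell$ scales create positive eigenvalues.* Fix one such $u$. By Lem. 4, $X_u\succeq X_v$. We can therefore choose $d(v)$ orthonormal eigenvectors of $X_u$ with eigenvalues at least $\theta$. Let $W$ be their span, $\Gamma_W$ the projection onto $W$, and $V=W^\perp$. Let $W_0$ be the span of the eigenvectors of $X_u$ with nonnegative eigenvalues. It has codimension $n_-(X_u)$, and $X_u\succeq\theta\Gamma_W$ as quadratic forms on $W_0$.

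For each $j\in\{1,\dots,m\}$, exactly one descendant $v_j$ of $u$ at scale $(s+1)L$ has index $j$. By Lem. 4,
$$X_{v_j}\succeq X_u-\eta G_j .$$
Choose $V_j\subseteq V$ of dimension $f_j(V)$ on which $z^TG_jz\le-\delta\|z\|^2$. For $w\in W$ and $z\in V_j$,
$$\begin{aligned}(w+z)^T(\theta\Gamma_W-\eta G_j)(w+z)&\ge(\theta-\eta)\|w\|^2-2\eta\|w\|\|z\|+\eta\delta\|z\|^2\\&\ge(\theta-\eta-2\eta/\delta)\|w\|^2+\tfrac12\eta\delta\|z\|^2\\&\ge\theta_{s+1}\|w+z\|^2 .\end{aligned}$$
The last line uses $\eta=\delta\theta/4$ and $\theta_{s+1}=\eta\delta/2\le\theta/4$. So $X_{v_j}\succeq\theta_{s+1}I$ on $(W\oplus V_j)\cap W_0$. The Courant–Fischer theorem gives
$$d(v_j)\ge d(v)+f_j(V)-n_-(X_u).\tag{8}$$

*Averaging.* The subspace $V$ does not depend on $j$. If $d(v)\le(1-\epsilon)K$, then $\dim V\ge\epsilon K$, and (N) shows that $f_j(V)$ has average at least $\delta K$.

Let $e_s$ be the average of $1-d(v)/K$ over scale $sL$. At least a fraction $e_s-\epsilon$ of the vertices at that scale have $d(v)\le(1-\epsilon)K$. Averaging (8) over $j$, $u$ and $v$, and using (7), gives
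$$e_{s+1}\le e_s-\delta(e_s-\epsilon)+q^{-\ell_0}\le(1-\delta)e_s+2\delta\epsilon .$$
Since $e_0\le1$, we conclude that $e_S\le(1-\delta)^S+2\epsilon\le3\epsilon$. ∎

We now convert excess variance into state dimension. Because Lem. 5 places no restriction on dimensions, it can be applied to an approximate model after that model has been enlarged to an exact one.

**Lemma 6:** Let $\xi=\theta_S/7$. In case (N), take any MAR process on $\mathcal T$ whose leaf covariance satisfies $\|\Sigma'-\Sigma\|\le\xi$. Then some latent state has dimension at least $q(1-3\epsilon)K$, and the fine states have average dimension at least $q(1-3\epsilon)$.

*Proof:* Let $n_v$ be the dimensions of the given process. By P1, $\Sigma'\preceq(1+2\xi)\Sigma$, and
$$\Omega=\Sigma-\frac{\Sigma'}{1+2\xi}\quad\text{satisfies}\quad0\preceq\Omega\preceq6\xi I .$$
Multiply the process by $(1+2\xi)^{-1/2}$, and draw an independent $\omega\sim\mathcal N(0,\Omega)$. Append the whole of $\omega$ to every latent state, and add its entries to the corresponding leaves. The result is an exact realization of $\Sigma$. All projections below, and the quantities $z_v,P_v,X_v,d(v)$, refer to it.

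For a nonempty set $U$ of latent vertices, $\operatorname{Cov}(y^U)$ is the sum of $\Omega$ and a matrix of rank at most $\sum_{u\in U}n_u$. Every principal submatrix of $\operatorname{Cov}(y^U)$ therefore has at most $\sum_{u\in U}n_u$ eigenvalues greater than $6\xi$.

Fix $v$ at scale $SL$ and distinct leaves $a_1,\dots,a_q$ of $\mathcal A$ below $v$. Suppose $U$ separates the $q$ sets of leaves of $\mathcal T$ carrying $y_{a_1},\dots,y_{a_q}$ from each other and from $v$. By (1) and (3),
$$\mathbb E[y_{a_k}^U(y_{a_l}^U)^T]=M_v\quad(k\ne l),\qquad\mathbb E[y_{a_k}^Uz_v^T]=P_v .$$
The second identity implies $\operatorname{Cov}(y^U_{a_k})\succeq P_v$. Since $M_v\succeq0$,
$$\operatorname{Cov}(y^U_{a_1},\dots,y^U_{a_q})\succeq J\otimes M_v+I\otimes X_v\succeq I\otimes X_v .$$
The right side has $q\,d(v)$ eigenvalues that are at least $\theta_S>6\xi$. Thus
$$\sum_{u\in U}n_u\ge q\,d(v).\tag{9}$$

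First take $U=\{v\}$, with one $a_k$ below each child of $v$. Then (9) and Lem. 5 give the first claim.

Next let $(c,w)$ be a vertex of $\mathcal A$ below $v$, with $0\le|w|<h$. Take $U=\{(c,i,w):1\le i\le K\}$, with one $a_k$ below each child of $(c,w)$. The separation hypothesis holds again. These sets $U$ have size $K$ and partition the fine vertices, and equally many lie below each $v$. Averaging (9) and applying Lem. 5 gives the second claim. ∎

### C. The Approximation Threshold

We can now state the main result.

**Theorem 2:** Fix an integer $q\ge2$, an exponent $p\in\{1,2,\dots,\infty\}$, and constants $1\le\kappa<q$ and $0<\gamma<1$. Suppose we are given a complete $q$-ary tree with $n$ scalar leaves, a rational matrix $\Sigma$ with $\frac12I\preceq\Sigma\preceq\frac52I$, and a rational number $B$. It is NP-hard to distinguish the following cases.

1) $\Sigma$ has a realization with $\operatorname{cost}_p\le B$ in which every state has dimension at most $n^\gamma$.
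2) Every MAR process on the tree whose leaf covariance satisfies $\|\Sigma'-\Sigma\|_F^2\le n^{1-\gamma}$ has $\operatorname{cost}_p>\kappa B$.

Consequently, unless P = NP, the least constant factor achievable in polynomial time on trees with at most $q$ children per vertex is exactly $q$.

*Proof:* Write $\Sigma_0$ for the matrix of Sec. IV-C. Let $N$ be a power of $q$ with $N^\gamma\ge n_0/(\epsilon\xi^2)$. By P2, it can be chosen of polynomial size. Attach a copy of $\mathcal T$ at each leaf of the complete $q$-ary tree with $N$ leaves, and put $\Sigma=I_N\otimes\Sigma_0$. Then $n=Nn_0$, and P1 gives the stated bounds on $\Sigma$.

In case (Y), use independent copies of the realization in Lem. 3, with zero-dimensional states above them. Every state has dimension at most $qK\le n_0\le n^\gamma$. By Lem. 3, P3 and the choice of $h$,
$$\operatorname{cost}_\infty\le(1+q\epsilon)K,\qquad\operatorname{cost}_p^p\le(1+\epsilon q^p+\epsilon)N\Phi\quad(p<\infty).\tag{10}$$

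In case (N), take a process with $\|\Sigma'-\Sigma\|_F^2\le n^{1-\gamma}$. Since $n^{1-\gamma}\le N^{1-\gamma}n_0\le\epsilon\xi^2N$, at least $(1-\epsilon)N$ of the diagonal blocks of $\Sigma'$ are within $\xi$ of $\Sigma_0$ in spectral norm. Apply Lem. 6 to the corresponding subtrees. By convexity of $t\mapsto t^p$,
$$\operatorname{cost}_\infty\ge q(1-3\epsilon)K,\qquad\operatorname{cost}_p^p\ge(1-\epsilon)\,q^p(1-3\epsilon)^pN\Phi\quad(p<\infty).\tag{11}$$

The ratio of the bounds on $\operatorname{cost}_p$ in (11) and (10) depends only on $\epsilon,p,q$, and tends to $q$ as $\epsilon\to0$. Fix $\epsilon$ so that it exceeds $\kappa$, and let $B$ be a sufficiently close rational upper approximation to the bound on $\operatorname{cost}_p$ in (10). Hardness now follows from Lem. 2.

A procedure with factor $\kappa$ would distinguish the two cases. Prop. 1 with $\tau=0$ achieves factor $q$. ∎

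*Remark:* It matters that the tree is prescribed, as it is in [15]. If each vertex may be split into a binary tree of new vertices, Prop. 1 gives factor 2 for the largest state dimension. Thm. 2 makes no claim about procedures that choose their own tree.

### D. Learning from Samples

Suppose we observe i.i.d. samples of the leaves of an MAR process on a known complete $q$-ary tree, with $\frac13I\preceq\Sigma\preceq3I$. With $O(n^5)$ samples, the sample covariance satisfies the hypothesis of Prop. 1 for $\tau=n^{-2}$ with high probability [17]. Since $|\mathcal V|\le2n$, we obtain a model with $\|\Sigma'-\Sigma\|_F^2=O(1/n)$ whose states are at most $q$ times as large as the true ones. This factor is again the best possible. In the following statement, samples are read to polynomially many bits and output parameters are rational.

**Corollary 1:** Fix $q,p,\kappa,\gamma$ as in Thm. 2. Unless NP = RP, no randomized algorithm running in time polynomial in $n$ has the following guarantee in the setting above: with probability at least $2/3$, it returns an MAR process on the given tree with $\|\Sigma'-\Sigma\|_F^2\le n^{1-\gamma}$ and with $\operatorname{cost}_p$ at most $\kappa$ times that of the generating process. This holds even if the parameters $R,A_v,Q_v$ of the generating process all have full rank.

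*Proof:* Take an instance $(\Sigma,B)$ of Thm. 2 with $\gamma/2$ in place of $\gamma$. Run the algorithm on samples from $\mathcal N(0,\Sigma)$, which can be simulated to the required precision with negligible error. Accept if the output is a valid MAR process with cost at most $\kappa B$ and squared error at most $n^{1-\gamma/2}$. These conditions can be checked in polynomial time. In the second case of Thm. 2 they never hold.

In the first case, perturb the parameters of a realization of cost at most $B$ so that they have full rank. The dimensions do not change, and the leaf covariance can be kept arbitrarily close to $\Sigma$. For a small enough perturbation, the polynomially many samples read by the algorithm are within total variation distance $1/6$ of samples from the perturbed process. Moreover, every output that is successful for that process passes our test. We therefore accept with probability at least $1/2$, which gives NP = RP. ∎

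## VI. Conclusions

Unless P = NP, the approximation threshold for minimal MAR realization on a given tree with at most $q$ children per vertex is exactly $q$. Internal realizations attain it. The lower bound holds for well-conditioned matrices, scalar leaves and inexact fits, and it extends to learning from samples unless NP = RP. Under these complexity assumptions, an efficient method can guarantee a better constant only by restricting the process, as the hypotheses of the recovery theorem in [15] do.

Our argument leaves two questions open. One is whether the threshold remains $q$ when the squared Frobenius error may be a small constant multiple of $n$. The other is what factor can be achieved when the procedure also chooses the tree.
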